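# Simultaneous First-Price Auctions for Complementary Goods: Generic Nonexistence of Equilibrium with Three or More Bidders and Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simultaneous first-price auctions in which bidders have independent private supermodular valuations, bids are real numbers, and ties are broken by fair lotteries. With at least three bidders and three objects, an open and dense set of priors admits no Bayesian Nash equilibrium, pure or mixed, and no $\varepsilon$-equilibrium for small $\varepsilon$. This remains true among identically distributed bidders, and when synergies are limited to any given positive fraction of stand-alone values. Both thresholds are sharp for approximate equilibrium: with two bidders or two objects, every prior admits $\varepsilon$-equilibria for all $\varepsilon>0$. For two bidders and three objects, we also give a smooth prior with uniform marginals under which every sufficiently small positive constant synergy rules out symmetric equilibrium.

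## 1 Introduction

This paper asks whether an equilibrium exists when buyers assemble complementary objects from separate first-price auctions. Shin (2013) proves existence for two bidders, two objects and finitely many bids. He proposes passing to a continuum of bids, either by excluding ties as in Athey (2001) or by taking limits of $\varepsilon$-equilibria as in Reny (2011). We show that, with three or more bidders and objects, this passage is impossible for a generic prior.

Assume independent private supermodular valuations, continuous bids and fair tie-breaking. The table says when $\varepsilon$-equilibria exist for every $\varepsilon>0$.

| | Two objects | Three or more objects |
|---|---|---|
| **Two bidders** | For every prior | For every prior, but generically not symmetric ones |
| **Three or more bidders** | For every prior | Generically not, even with identically distributed bidders |

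Although valuations are private, the marginal value of one object depends on which other objects are won, and hence on the rivals' valuations. The other auctions therefore create a winner's curse in this one. With three objects, two bidders can each lose money by outbidding the other. With two objects, the bidder who is ahead in one auction is willing to be ahead in the other.

Three lines of research are related. The first concerns existence under private values. The closest paper is Gentry, Komarova, Schiraldi and Shin (2019). For any numbers of bidders and complementary objects, they obtain monotone equilibria on finite bid lattices. With continuous bids, they obtain equilibria if only one bidder wants several objects, or if tie-breaking is endogenous. They leave open existence with several such bidders under standard tie-breaking, and Theorem 1 shows that it fails in general. Jackson and Swinkels (2005) prove existence, independently of the tie-breaking rule, for a wide class of private value auctions of a homogeneous good. Our results show that this conclusion does not extend to distinct complementary objects.

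The second line studies the performance of simultaneous auctions. Hassidim, Kaplan, Mansour and Nisan (2011) obtain mixed equilibria under complete information for a suitably chosen tie-breaking rule. Feldman, Fu, Gravin and Lucier (2013) secure existence by discretizing. Gentry, Komarova and Schiraldi (2023) estimate a model with private stand-alone values and fixed synergies. The valuations in Theorem 3 have that form.

The third line finds nonexistence in single-object auctions with interdependent values; see Jackson, Simon, Swinkels and Zame (2002), Jackson (2009), and Lauermann and Speit (2023). We take from this work the idea that a winner's curse can make ties essential. Here the interdependence is generated by the bidding itself.

Section 2 describes the environment and states three theorems. Sections 3, 4 and 5 prove them, and Section 6 discusses their limits.

## 2 Simultaneous first-price auctions with continuous bids

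### 2.1 Environment

**Bidder.** $i\in\{1,\dots,N\}$, where $N\ge2$.

**Object.** $k\in[L]=\{1,\dots,L\}$, where $L\ge2$.

**Bid.** Each bidder submits $b_i\in[0,\infty)^L$. The highest bidder for an object receives it and pays his bid. Ties are decided by uniform lottery numbers, drawn independently for each bidder and object.

**Utility.** A bidder who receives the set $S$ obtains $u_i(S)$ minus his payments. A valuation $u$ satisfies:

(A1) $u(\emptyset)=0$, and $u$ is nondecreasing.

(A2) The marginal value $u(S\cup\{k\})-u(S)$, for $k\notin S$, is nondecreasing in $S$.

Let $\mathcal U$ be the set of valuations with $u([L])\le1$, under the sup norm. For $\kappa>0$, put
$$\mathcal U_\kappa=\Big\{u\in\mathcal U:\ u([L])\le(1+\kappa)\sum_k u(\{k\})\Big\},\qquad \mathcal U_\infty=\mathcal U .$$
These sets are compact and convex, with nonempty interior in $\mathbb R^{2^L-1}$.

**Prior.** Valuations are privately observed and independent across bidders, with laws $\mu=(\mu_1,\dots,\mu_N)$. The prior is *symmetric* if the $\mu_i$ coincide.

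### 2.2 Equilibrium

A strategy assigns, measurably, a distribution of bids to each valuation. Given the opponents' strategies, let $V_i(b,u)$ be the expected utility from bidding $b$ with valuation $u$.

**Definition.** A strategy profile is an *$\varepsilon$-equilibrium* if, for every $i$,
$$E\Big[\sup_b V_i(b,u_i)-V_i(b_i,u_i)\Big]\le\varepsilon .$$
An *equilibrium* is a $0$-equilibrium. A profile is *symmetric* if all bidders use the same strategy.

Let $e(\mu)$ be the infimum of the $\varepsilon$ for which an $\varepsilon$-equilibrium exists. For symmetric $\mu$, define $e_s(\mu)$ in the same way using symmetric profiles. If $e(\mu)>0$, there is no equilibrium, pure or mixed.

**Theorem 1.** *Let $L\ge3$ and $\kappa\in(0,\infty]$, and consider priors on $\mathcal U_\kappa$.*

*(i) If $N\ge3$, then $e>0$ on an open and dense set of priors, and on an open and dense set of symmetric priors.*

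*(ii) If $N=2$, then $e_s>0$ on an open and dense set of symmetric priors.*

*These statements hold in the weak topology. They also hold among priors with Lebesgue densities, in the $L^1$ topology.*

Smooth, strictly positive densities are weakly dense, so they occur among the counterexamples.

**Theorem 2.** *If $N=2$ or $L=2$, then $e(\mu)=0$ for every prior on $\mathcal U$. If $L=2$, then also $e_s(\mu)=0$ for every symmetric prior.*

The last theorem concerns a three-object version of Shin's constant-synergy example. We drop the normalization $u([L])\le1$, which only fixes the unit of money.

**Theorem 3.** *Let $N=2$, $L=3$, and*
$$u(S)=\sum_{k\in S}x_k+\alpha\binom{|S|}{2},$$
*where each bidder draws $x$ independently from a density $f$ on $[0,1]^3$. There are a strictly positive polynomial density $f_0$ with uniform marginals and a number $\delta>0$ such that no symmetric equilibrium exists whenever $|f/f_0-1|\le\delta$ and $0<\alpha\le\delta$.*

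When $f=f_0$ and $\alpha=0$, bidding $x_k/2$ for each object is an equilibrium.

## 3 Proof of Theorem 1

### 3.1 Continuity in the prior

**Lemma 1.** *The functions $e$ and $e_s$ are continuous in the weak topology.*

*Proof.* Take an $\varepsilon$-equilibrium for $\mu'$ and couplings $(u_i,u_i')$ of $\mu_i$ and $\mu_i'$. Let type $u_i$ draw $u_i'$ from its conditional law and bid as $u_i'$ would. The bid distributions, and hence the functions $V_i$, are unchanged. Since $|V_i(b,u)-V_i(b,u')|\le\|u-u'\|$, this is an $(\varepsilon+2\max_iE\|u_i-u_i'\|)$-equilibrium for $\mu$. Using a common coupling preserves symmetry. Thus $e$ and $e_s$ are Lipschitz in the Wasserstein distance, which metrizes weak convergence on a compact space. ◆

Openness follows in both topologies. To prove density, we add finitely many special types to a given prior.

### 3.2 Special types

We ignore the normalization $u([L])\le1$ until Section 3.5. Fix $q\in(0,1/2]$. For a large integer $M$, let $n=M^6$ and $K=n^4$.

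A *special* type is either *low* or *high* and has an index $y\in\{1,\dots,n\}$. Its *levels* for objects 2 and 3 are
$$(\ell_2,\ell_3)=\begin{cases}(y,\ n+1-y)&\text{if low},\\(n+y,\ 2n+1-y)&\text{if high}.\end{cases}$$
Writing $\chi_k$ for the indicator of $k\in S$, its valuation is
$$u(S)=K^{\ell_2}\chi_2+K^{\ell_3}\chi_3+\begin{cases}\chi_1(\chi_2+\chi_3)&\text{if low},\\M\chi_1\chi_2\chi_3&\text{if high}.\end{cases}$$
This satisfies (A1) and (A2). A valuation is *ordinary* if $u(\{k\})\ge K^{2n+1}$ for all $k$. We give it level $2n+1$ for both objects.

Suppose each bidder is low with probability $q$, high with probability $q$, and ordinary otherwise. In each special class the index is uniform. Ordinary valuations have arbitrary bounded distributions, which may differ across bidders.

**Lemma 2.** *For all sufficiently large $M$, whatever the distributions of ordinary valuations, there is no $M^{-5}$-equilibrium if $N\ge3$, and no symmetric one if $N=2$.*

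Suppose instead that such profiles exist along a sequence $M\to\infty$. Sections 3.3 and 3.4 derive a contradiction. Asymptotic notation refers to this sequence, and $c$ denotes positive constants depending only on $N$ and $q$.

### 3.3 Reduction to the auction of object 1

Let $m_i$ be bidder $i$'s marginal value for object 1, given the other objects he wins. Define $w_i$ as follows.

- If $i$ is low, $w_i=1$ when all opponents are low and his index is strictly the largest or strictly the smallest. Otherwise $w_i=0$.
- If $i$ is high, $w_i=M$ when all opponents are low. Otherwise $w_i=0$.
- If $i$ is ordinary, $w_i=m_i$, which is at least $M$.

**Lemma 3.** $E|m_i-w_i|=O(M^{-5})$.

*Proof.* Fix $k\in\{2,3\}$, bidders $i\ne j$ and a level $\ell\le2n$. Put $t=K^{\ell+1/2}$.

At level $\ell$, the marginal value of object $k$ is at most $K^\ell+M\le t/2$. Bidder $i$ could replace his bids of at least $t$ at that level by zero. So the probability that he has level $\ell$ and wins $k$ with such a bid is at most $2M^{-5}/t\le2K^{-1/2}$.

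Bidder $j$ could raise his bid for $k$ to $t$ whenever it is lower and his level exceeds $\ell$. This costs at most $t$, and each additional win is worth at least $K^{\ell+1}$. So the probability that $j$'s level exceeds $\ell$ while $i$ wins $k$ with a bid below $t$ is at most $(t+M^{-5})/K^{\ell+1}\le2K^{-1/2}$.

Sum over $i,j,k,\ell$. With probability $1-O(1/n)$, no special bidder wins object 2 or 3 against a bidder of higher level. With probability $1-O(1/n)$, the special bidders also have distinct indices.

Suppose both events occur. A low bidder wins neither object unless all opponents are low. In that case object 2 goes to the largest index and object 3 to the smallest. A high bidder wins both objects exactly when all opponents are low. Hence $m_i=w_i$. In all other cases $|m_i-w_i|\le M$. ◆

Write $B_i$ for $i$'s bid for object 1. The bid $t+$ denotes the limit of bids decreasing to $t$. It wins, at price $t$, exactly when no opponent bids above $t$.

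Changing only $B_i$ leaves $m_i$ unchanged. Lemma 3 therefore gives the following rule, in which object 1 is valued at $w_i$.

> **(D)** Let $A$ be an event determined by $i$'s valuation and bids. Replacing $B_i$ on $A$ by a bid $t$ or $t+$ yields an expected gain of at most $O(M^{-5})$. If $P(A)\ge qM^{-2}$, the gain conditional on $A$ is at most $o(1)$.

### 3.4 Bids for object 1

Define two upper quantiles of the low types' bids:
$$\tau_i=\min\{t\ge0:P(B_i>t\mid i\text{ low})\le M^{-1/2}\},$$
$$\theta_i=\min\{t\ge0:P(B_i>t\mid i\text{ low})\le M^{-2}\}.$$
Then $\tau_i\le\theta_i$. A low bidder $i$ bids at least $\tau_i$ with probability at least $M^{-1/2}$, and at least $\theta_i$ with probability at least $M^{-2}$. Put
$$\tau=\max_i\tau_i,\qquad\theta=\max_i\theta_i,\qquad\tau_{-i}=\max_{j\ne i}\tau_j,\qquad h_i=P(i\text{ high},\ B_i>\theta).$$

Let $F_i$ be the unconditional distribution function of $B_i$, and let $W_i(t)$ be $i$'s probability of winning object 1 with the bid $t$. For $b>t\ge\tau_{-i}$ and $j\ne i$,
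$$W_i(t+)=\prod_{l\ne i}F_l(t)\ge c,\qquad W_i(b)-W_i(t+)\ge c\,[F_j(b)-F_j(t)].\tag{1}$$
For the second inequality, consider the event that $j$ bids in $(t,b]$ and the other opponents bid at most $t$. On it, $t+$ loses and $b$ wins with probability at least $1/2$.

**Lemma 4.** *For large $M$ and all $i\ne j$:*

*(a) $c\le\tau\le\theta\le2$.*

*(b) $P(i\text{ not low},\ B_i\le\tau_{-i})=o(1)$.*

*(c) $\theta_i\le\tau_{-i}+o(1)$, and $P(\tau_{-i}<B_j\le\theta_i)=o(1)$.*

*(d) $h_ih_j=o(1)$.*

*Proof.* (a) Choose $i$ with $\theta_i=\theta$. On $\{i\text{ low},B_i\ge\theta\}$, he wins with probability at least $c$ and has $w_i\le1$. Applying (D) to the bid zero gives $\theta\le1+o(1)$.

For the lower bound, note that only one bidder receives object 1. So the low types' expected utilities from it add up to at most $q^N$. When all bidders are low with distinct indices, however, exactly two of them have $w_i=1$. Consider, for each bidder separately, bidding $\tau+$ whenever he is low. The resulting utilities add up to at least $2q^N-N\tau-o(1)$. By (D), $\tau\ge q^N/N-o(1)$.

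(b) Suppose this event has probability at least $qM^{-2}$, and let $i$ bid $\theta+$ on it. Choose $l\ne i$ with $\tau_l=\tau_{-i}$. With probability at least $cM^{-1/2}$, all opponents are low and bid at most $\theta$, and $B_l\ge\tau_l$. In this situation the old bid loses with probability at least $1/2$, the new bid wins, and $w_i\ge M$. The conditional gain is at least $cM^{1/2}-2$, contrary to (D).

(c) There is nothing to prove unless $\theta_i>\tau_{-i}$. In that case $\theta_i\ge\tau\ge c$. On $\{i\text{ low},B_i\ge\theta_i\}$, let $i$ bid $\tau_{-i}+$. Conditionally, he loses at most $NM^{-1/2}$ in value and saves at least
$$(\theta_i-\tau_{-i})\,W_i(\tau_{-i}+)+\theta_i\,[W_i(\theta_i)-W_i(\tau_{-i}+)]$$
in payments. By (D), both nonnegative terms are $o(1)$. Now use (1).

(d) On $\{i\text{ high},B_i>\theta\}$, let $i$ bid $\theta+$. He loses at most $M\cdot NM^{-2}=o(1)$ in value. By (1) and (a), he saves at least $c\,P(i\text{ high},\ \theta<B_j\le B_i)$. This probability is therefore $o(1)$. Its sum with the corresponding probability for $(j,i)$ is at least $h_ih_j$. ◆

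*Proof of Lemma 2.* There are three cases.

**1. $N=2$.** By symmetry, $\tau_{-i}=\tau$ and $\theta_i=\theta$ for both bidders. Parts (b) and (c) give $h_1=h_2=q-o(1)$, contradicting (d).

**2. $N\ge4$.** Label the bidders so that $\theta_1=\theta$ and $\tau_2=\tau_{-1}$. For $j\ge3$ we have $\tau_{-j}\ge\tau_{-1}$. Apply (b) to $j$ and (c) with $i=1$. Outside an event of probability $o(1)$, bidder $j$ bids above $\theta$ whenever he is not low. Hence
$$h_j=q-o(1),\qquad F_j(\theta)\le q+o(1)\qquad(j\ge3).\tag{2}$$
This contradicts (d) for bidders 3 and 4.

**3. $N=3$.** With the same labels, (2) still holds. Part (d) gives $h_1,h_2=o(1)$, so
$$F_2(\theta)\ge2q-o(1).\tag{3}$$
By (b), and by (c) with $i=1$, the event $A=\{2\text{ high},\ \tau_{-2}<B_2\le\tau_2\}$ has probability $q-o(1)$. In particular,
$$\tau_{-2}<\tau_2=\tau_{-1}\le\theta_2\le\theta_1=\theta .$$
Part (c), for $i=1$ and $i=2$, now gives
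$$\theta-\tau_{-2}=o(1),\quad F_1(\theta_2)-F_1(\tau_{-2})=o(1),\quad F_3(\theta)-F_3(\tau_{-2})=o(1).\tag{4}$$
Define
$$\Delta=F_1(\theta)-F_1(\theta_2),\qquad\Gamma=Mq\,P(1\text{ low},\ B_1>\theta_2).$$
By (b) and $h_1=o(1)$, bidder 1 is high and bids in $(\tau_{-1},\theta]$ with probability $q-o(1)$. Together with (4), this gives $\Delta\ge q-o(1)$.

On $\{3\text{ high},B_3>\theta\}$, let bidder 3 lower his bid to $\theta_2+$. He loses value only if both opponents are low and one of them bids above $\theta_2$. Conditionally, this loss is at most $\Gamma+M\cdot M^{-2}$. His payment falls by at least
$$\theta F_1(\theta)F_2(\theta)-\theta_2F_1(\theta_2)F_2(\theta_2)\ge\theta F_2(\theta)\Delta .$$
By (D) and (3),
$$\Gamma\ge2q\theta\Delta-o(1).\tag{5}$$

On $A$, let bidder 2 raise his bid to $\theta+$. His old bid was at most $\theta_2$, so conditionally he gains in value at least
$$M\,P(1\text{ low},\ \theta_2<B_1\le\theta)\,P(3\text{ low},\ B_3\le\theta)=\Gamma-O(M^{-1}).$$
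By (4), his payment rises by at most
$$\theta F_1(\theta)F_3(\theta)-\tau_{-2}F_1(\tau_{-2})F_3(\tau_{-2})=\theta F_3(\theta)\Delta+o(1).$$
By (D) and (2), $\Gamma\le q\theta\Delta+o(1)$. This contradicts (5), because $q\theta\Delta\ge c$. ◆

### 3.5 Density

Call a prior *positive* if, for some $r>0$, all stand-alone values $u(\{k\})$ are at least $r$. Positive priors are weakly dense, as the map $u(S)\mapsto(1-Lr)u(S)+r|S|$ shows. They are also $L^1$-dense among priors with densities: condition on $\min_ku(\{k\})\ge r$.

Take a positive prior $\nu$ and any small $q$. Choose $M$ so large that Lemma 2 applies and $M\le\kappa K$. Multiply the special valuations by a number $\zeta>0$ so small that they lie in $\mathcal U_\kappa$ and $\zeta K^{2n+1}\le r$. Let $\pi$ be the uniform distribution on these $2n$ valuations, and put
$$\mu_i=(1-2q)\nu_i+2q\pi .$$
In units of $\zeta$, valuations drawn from $\nu_i$ are ordinary. Lemma 2 gives $e(\mu)\ge\zeta M^{-5}$ if $N\ge3$. It gives the same bound for $e_s(\mu)$ if $N=2$ and $\nu$ is symmetric.

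The prior $\mu$ is within total variation $2q$ of $\nu$, and it is symmetric if $\nu$ is. If a density is required, spread each atom of $\pi$ uniformly over a small neighborhood in $\mathcal U_\kappa$. By Lemma 1, $e$ or $e_s$ stays positive. This proves Theorem 1.

## 4 Proof of Theorem 2

By Lemma 1, we may assume that the prior has finite support and that all stand-alone values are at least some $r>0$. A bid above 1 is never better than a bid of zero, so we need only consider deviations in $[0,1]^L$.

### 4.1 Two bidders

We use disjoint bid grids, a device found in Reny and Zamir (2004). Let $d$ be the reciprocal of a large integer. For each object, restrict bidder 1 to the even multiples of $d$ in $[0,2]$ and bidder 2 to the odd multiples. This finite game has a mixed equilibrium.

Any unrestricted deviation can be imitated object by object. A bid outside the opponent's grid is replaced by the nearest point of one's own grid. A bid $b$ on the opponent's grid is replaced by $b-d$ or $b+d$ according to an independent fair coin, except that bidder 2 replaces zero by $d$. Identify these coins with the tie lotteries. The bidder then wins at least the same objects and pays at most $Ld$ more. So the grid equilibrium is an $Ld$-equilibrium.

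### 4.2 Two objects: an auxiliary game

Let $L=2$. As in Shin (2013), write $x_k=u(\{k\})$ and $\lambda=u(\{1,2\})-x_1-x_2\ge0$. Let $Q_1,Q_2,Q_3$ be the probabilities of winning object 1, object 2, and both.

We choose four parameters in order. First take a small $\eta\in(0,1/2]$ and set $\gamma=r\eta^{N-1}/2$. Then take an integer $J\ge1/\gamma$, a large $R$, and finally a small $\sigma\le1/R$. Let $\Phi$ be the standard normal distribution function and $\phi_\sigma$ the $N(0,\sigma^2)$ density.

In the auxiliary game, an action is a pair $(b,j)\in[0,1]\times\{0,\dots,J+1\}$. A bidder is compared with each opponent $l$ independently.

- With probability $\eta$, opponent $l$ is absent and is beaten on both objects.
- Otherwise, the bidder is *ahead* of $l$ with probability $\Phi((b-b_l)/\sigma)$. He beats $l$ on object 1 if he is ahead. He beats $l$ on object 2 if $j>j_l$, or if $j=j_l$ and he is ahead.

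He wins an object if he beats all opponents on it. His expected payoff is
$$U(b,j)=(x_1-b)Q_1+(x_2-j/J)Q_2+\lambda Q_3 .$$

We use the theorem of Glicksberg (1952): a correspondence with closed graph and nonempty convex values, from a compact convex subset of a locally convex space to itself, has a fixed point. Payoffs are continuous in actions, so the mixed best-reply correspondence meets these conditions. Fix an equilibrium. If the prior is symmetric, apply the theorem to symmetric profiles to obtain a symmetric one.

**Lemma 5.** *Let $(b,j)$ be a best reply and $l$ an opponent. Let $U_T$ be the payoff conditional on beating $l$ on exactly the objects in $T$. Then*
$$b<1,\qquad U_{12}-U_2\ge\gamma,\qquad U_{12}\ge\gamma .$$

*Proof.* Put $\Pi_1=(x_1-b)Q_1+\lambda Q_3$ and $\Pi_2=(x_2-j/J)Q_2+\lambda Q_3$. The action $(0,0)$ yields at least $r\eta^{N-1}=2\gamma$, so $U\ge2\gamma$.

If $x_2<j/J$, then $\Pi_1\ge U\ge2\gamma$. If $x_2\ge j/J$, the action $(0,j+1)$ is available and wins object 2 with probability at least $Q_2$. It yields at least $2\gamma+(x_2-j/J)Q_2-1/J$. In both cases $\Pi_1\ge\gamma$, which implies $b<x_1+\lambda\le1$. Comparison with $(b,0)$ gives $\Pi_2\ge0$.

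Write $Q_k=p_kQ_k'$, where $p_k$ refers to $l$ and $Q_k'$ to the other opponents. Then $p_1,p_2\ge p_3>0$, and
$$U_\emptyset=0,\quad U_1=(x_1-b)Q_1',\quad U_2=(x_2-j/J)Q_2',\quad U_{12}=U_1+U_2+\lambda Q_3' .$$
Hence $\Pi_1\le p_1(U_{12}-U_2)$ and $\Pi_2\le p_2(U_{12}-U_1)$. It follows that $U_{12}\ge U_2+\gamma$ and $U_{12}\ge U_1$. Since $U\ge2\gamma$ is a convex combination of $0,U_1,U_2,U_{12}$, we also have $U_{12}\ge2\gamma$. ◆

**Lemma 6.** *For fixed $\eta,J,R$, the equilibrium probability that $|b_i-b_l|\le4R\sigma$ for some $i\ne l$ tends to zero as $\sigma\to0$.*

*Proof.* Moving ahead of opponent $l$ changes the payoff by $U_{12}-U_2$ if $j_l<j$, by $U_{12}$ if $j_l=j$, and by $U_1\ge-1$ if $j_l>j$. At a best reply, $b<1$ and so $\partial U/\partial b\le0$. Lemma 5 gives
$$0\ge-1+(1-\eta)\sum_{l\ne i}\Big(\gamma\,E[\phi_\sigma(b-b_l);\,j_l\le j]-E[\phi_\sigma(b-b_l);\,j_l>j]\Big).$$
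Define, summing over ordered pairs,
$$Z_j=\sum_{i\ne l}E[\phi_\sigma(b_i-b_l);\ j_i=j\ge j_l].$$
Integrate the inequality over the event $j_i=j$ and sum over $i$. Since $\phi_\sigma$ is even,
$$\gamma Z_j\le2N+\sum_{j'>j}Z_{j'} .$$
Downward induction from $j=J+1$ bounds $\sum_jZ_j$ by a constant $C$ independent of $\sigma$. The probability in the lemma is therefore at most $C\sigma/\phi_1(4R)$. ◆

### 4.3 Return to the auction

Call a bid *sorted* if it has the form
$$\Big(\beta,\ \frac{j+\beta/4}{J}\Big),\qquad\beta\in[0,2],\quad j\in\{0,\dots,J+1\}.$$
Let bidder $i$ draw his auxiliary action $(b_i,j_i)$ and an independent uniform $Y_i\in[0,1]$. He submits the sorted bid with $j=j_i$ and $\beta=\beta_i=b_i+R\sigma Y_i$. These bids have no atoms in either coordinate, and they rank the bidders for object 2 lexicographically by $(j_i,\beta_i)$.

**Lemma 7.** *Against these strategies, any bid can be replaced by a sorted bid with $\beta\in[R\sigma,1]$ at a loss of at most $R\sigma+1/J$.*

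*Proof.* Take a bid $(\beta,t)\in[0,1]^2$. Raising $\beta$ to $R\sigma$, if necessary, costs at most $R\sigma$. Now fix $\beta$ and put $t_j=(j+\beta/4)/J$. The part of expected utility that depends on $t$ is
$$\Pi(t)=(x_2-t)Q_2(t)+\lambda Q_3(t).$$
If $\Pi(t)\le0$, use $t_0$. If $x_2\ge t$, use the smallest $t_j\ge t$. Either choice loses at most $1/J$.

Otherwise $\Pi(t)>0$ and $x_2<t$. Use $t_j$ with $j=\lfloor Jt\rfloor$.

If $t\ge t_j$, an opponent whose second bid lies in $(t_j,t]$ has first bid above $\beta$. Lowering $t$ to $t_j$ leaves $Q_3$ unchanged and weakly reduces $Q_2$ and the price. So $\Pi$ does not fall.

If $t<t_j$, an opponent whose second bid lies in $[t,t_j)$ has first bid below $\beta$. For each opponent, raising $t$ to $t_j$ adds the same amount to the probability of beating him on object 2 and to the probability of beating him on both. Hence $Q_2$ and $Q_3/Q_2$ weakly increase. At the old price, $\Pi=Q_2\cdot(x_2-t+\lambda Q_3/Q_2)$ is a product of two positive factors, and neither falls. The higher price costs at most $1/J$. ◆

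It remains to compare the two games. Represent being ahead of $l$ by $b-b_l>\sigma\xi_l$, with independent standard normal $\xi_l$. If nobody is absent and all comparisons agree with those in the auction, the bidder wins the same objects in both games, at prices differing by $O(R\sigma+1/J)$. All payoffs involved are bounded by an absolute constant. Let $\omega$ denote any error of the form $O(\eta+1/J+1/R)+o(1)$, where the implied constant depends only on $N$ and $o(1)$ refers to $\sigma\to0$.

*Prescribed bids.* The comparisons agree if $|b_i-b_l|>4R\sigma$ and $|\xi_l|\le R$ for every $l\ne i$. By Lemma 6, bidder $i$'s expected utility is within $\omega$ of his expected auxiliary payoff.

*Deviations.* Compare a sorted bid with $\beta\in[R\sigma,1]$ to the auxiliary action $(\beta-R\sigma Y,j)$, where $Y$ is uniform on $[0,1]$. The two comparisons with $l$ are
$$\beta-b_l>R\sigma Y_l\qquad\text{and}\qquad\beta-b_l>R\sigma Y+\sigma\xi_l .$$
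They agree if $|\beta-b_l|>2R\sigma$ and $|\xi_l|\le R$. By Lemma 6, with probability $1-o(1)$ at most one opponent has $|\beta-b_l|\le2R\sigma$. When there is exactly one, couple the games by taking $Y=Y_l$ for that opponent. Then $Y$ is still uniform and independent of the opponents' auxiliary actions, and his two comparisons differ with probability at most $2/R$. So the sorted bid yields at most $\max U+\omega$.

Therefore, by Lemma 7, the constructed profile is an $\omega$-equilibrium, and it is symmetric if the prior is. Since $\omega$ can be made arbitrarily small, Theorem 2 is proved.

## 5 Proof of Theorem 3

### 5.1 Ranks in a symmetric equilibrium

We describe bids by their quantiles, in the spirit of Szentes (2005). Fix a symmetric equilibrium. Let $F_k$ be the distribution function of a bid for object $k$, and $\beta_k$ its left-continuous quantile function.

Use the lottery number to place a bid $b_k$ uniformly in $[F_k(b_k-),F_k(b_k)]$, and call the result its *rank* $T_k$. Then $T_k$ is uniform on $[0,1]$. Almost surely $b_k=\beta_k(T_k)$ and the higher rank wins. Primes refer to the opponent. Let $m_k\in[x_k,x_k+2\alpha]$ be the marginal value of object $k$ given the other objects won.

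**Lemma 8.** *Almost surely, $T_k$ maximizes over $t\in[0,1)$ the function*
$$\Omega_k(t)=E[m_k\mathbf 1\{T_k'<t\}\mid x,b]-t\beta_k(t),\qquad\Omega_k(0)=0.$$
*Moreover, almost surely $T_k<T_k'$ implies $x_k\le x_k'+2\alpha$.*

*Proof.* The opponent's lottery number for $k$ is independent of everything else. So $\Omega_k(t)$ is a convex combination of the limiting utilities from object $k$ of bids just below and just above $\beta_k(t)$. If $\beta_k(t)=0$, the first limit is read as zero, which a zero bid also guarantees. Thus $\Omega_k(t)$ never exceeds the best-reply utility from $k$. That utility equals $E[\Omega_k(T_k)\mid x,b]$, which proves the first claim.

If $T_k<T_k'$, optimality for the two bidders gives
$$x_k(T_k'-T_k)\le T_k'\beta_k(T_k')-T_k\beta_k(T_k)\le(x_k'+2\alpha)(T_k'-T_k).\quad◆$$

### 5.2 The prior

Let $\rho$ be the following law of $a=(x_2,x_3)$. The value $x_2$ is uniform, and
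$$x_3=\begin{cases}1/5-x_2&\text{if }x_2\le1/5,\\6/5-x_2&\text{if }x_2>1/5.\end{cases}$$
Both marginals are uniform. Put $g=\mathbf 1\{x_2>1/5\}$. Two independent draws almost surely differ in both coordinates and satisfy
$$\#\{k\in\{2,3\}:x_k>x_k'\}=1+g-g'.\tag{6}$$

We approximate $\rho$ by its Bernstein copulas. Divide the square into $n\times n$ equal cells, and replace the mass of cell $(i,j)$ by the product of the $\mathrm{Beta}(i,n+1-i)$ and $\mathrm{Beta}(j,n+1-j)$ laws. Then mix in the uniform law with weight $1/n$. The resulting densities $\rho_n$ are strictly positive polynomials with uniform marginals, and they converge weakly to $\rho$.

We claim that $f_0(x)=\rho_n(x_2,x_3)$ and $\delta=1/n$ satisfy Theorem 3 for some $n$. Otherwise, for every $n$ there is a symmetric equilibrium for some $\alpha\in(0,1/n]$ and some $f$ with $|f/\rho_n-1|\le1/n$. We examine the lowest bids for object 1 along this sequence.

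### 5.3 The limit of the lowest bids

Rescale by
$$z=x_1/\alpha,\qquad r=T_1/\alpha,\qquad p(t)=t\,\beta_1(\alpha t)/\alpha,$$
and call probability divided by $\alpha$ *mass*. The variable $r$ has mass density 1. The pair $(z,a)$ has mass density within a factor $1\pm1/n$ of $\rho_n(a)$. Since $\beta_1$ is a quantile function,
$$p(t)/t\ \text{ is nondecreasing.}\tag{7}$$

The second part of Lemma 8 gives, almost surely,
$$(1-1/n)(z-2)\le r\le(1+1/n)(z+2).$$
So for large $n$, $z\le2$ implies $r\le5$, and $r\le5$ implies $z\le8$. Almost every rank in $[0,5]$ is therefore optimal for a type with $m_1\le10\alpha$. Comparing it with lower ranks shows that the nondecreasing, left-continuous function $p$ is 10-Lipschitz on $[0,5]$.

Let $G(t)$ be the mass of $\{g=0,\ r<t\}$. This function is 1-Lipschitz. Along a subsequence, $p$ and $G$ converge uniformly on $[0,5]$ to functions $\bar p$ and $\bar G$.

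By Lemma 8, each of objects 2 and 3 goes to the bidder with the higher stand-alone value whenever these values differ by more than $2\alpha$. For fixed $d>0$, consider the pairs $(a,a')$ that satisfy (6), differ by more than $d$ in both coordinates, and have $x_2,x_2'\ne1/5$. They form an open set whose $\rho\otimes\rho$ probability tends to 1 as $d\to0$. By weak convergence,
$$m_1/\alpha=z+1+g-g'$$
outside a subset of $\{z,z'\le8\}$ whose product mass tends to zero.

Put $s=z+g$. It follows that
$$\Omega_1(\alpha t)/\alpha^2=st+\bar G(t)-\bar p(t)+\text{error},\tag{8}$$
where the largest absolute error over $t\in[0,5]$ tends to zero in mass on $\{z\le8\}$. Define
$$\Psi(s)=\max_{0\le t\le5}\,[st+\bar G(t)-\bar p(t)].$$
This function is convex. For all but countably many $s$, the maximizer is unique and equals $\Psi'(s)$. The mass density of $s$ is bounded uniformly in $n$. So Lemma 8 and (8) imply
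$$r-\Psi'(s)\to0\quad\text{in mass on }\{r\le5\}.\tag{9}$$

For $v\in[0,2]$, the set $\{s\le v\}$ lies in $\{r\le5\}$, and its mass tends to
$$H(v)=\begin{cases}v/5&\text{if }v\le1,\\v-4/5&\text{if }v\ge1.\end{cases}$$
Let $\Psi$ be differentiable at $v\in(0,2)$, and let $d>0$. By (9), up to vanishing mass, $s\le v$ implies $r\le\Psi'(v)+d$, and $r<\Psi'(v)-d$ implies $s\le v$. Since $r$ has mass density 1, we get $\Psi'(v)=H(v)$.

By continuity, $H(v)$ is a maximizer for every $v\in[0,2]$. In particular $\Psi(0)=0$, so $\Psi(v)=\int_0^vH$. Since $H$ is strictly increasing, (9) also gives $\bar G(H(v))=v/5$ for $v<2$. Therefore
$$\bar p(H(v))=vH(v)+\frac v5-\int_0^vH .$$
At $v=1$ and $v=6/5$ this reads
$$\frac{\bar p(1/5)}{1/5}=\frac32,\qquad\frac{\bar p(2/5)}{2/5}=\frac75 .$$
The higher rank has the lower bid, contradicting (7). This proves Theorem 3.

## 6 Conclusion

With independent private supermodular valuations, continuous bids and fair tie-breaking, approximate equilibria exist for every prior exactly when there are two bidders or two objects. In every larger market they fail on an open and dense set of priors. For such a prior, finer bid grids do not help: at every grid equilibrium, some bidder can gain at least $e(\mu)$, up to an arbitrarily small amount, by using bids off the grid.

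The results have three limits. First, genericity in Theorem 1 is topological. The perturbation adds types with very small values and gives a very small lower bound on $e(\mu)$. It does not decide existence within a given parametric family, such as values that are independent across objects. Second, Theorem 2 makes no claim about exact equilibrium. Third, Theorem 3 excludes only symmetric equilibria. For empirical work, it would be useful to know which restrictions on the dependence among a bidder's values restore existence.
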